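# Area-based Proofs for Distance-based Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Belanche, Vázquez and Vázquez that the *Canberra similarity* $1-|x-y|/(x+y)$ is positive semi-definite (p.s.d.) on the positive reals. To each $x>0$ we attach the triangle with vertices $(0,0)$, $(x,0)$ and $(0,2/x)$. The similarity of two numbers is the area common to their triangles, so the quadratic form of a similarity matrix is a finite sum of squares. The only computation is the area of a triangle from its base and height. The same point of view recovers those authors' kernels for vectors.

## 1 Introduction

Kernel methods such as the Support Vector Machine require a similarity measure whose matrices are positive semi-definite (p.s.d.). For positive data, where ratios often matter more than differences, a natural candidate is the Canberra similarity

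$$S_{Can}(x,y)=1-\frac{|x-y|}{x+y},\qquad x,y>0. \tag{1}$$

The main result of Belanche, Vázquez and Vázquez (2007), their Theorem 2, is that (1) is p.s.d. They reach it through the truncated Euclidean similarity, which is p.s.d. for a visible reason: it measures the overlap of two intervals. Getting from there to (1) takes a change of variables, an integral representation of convex functions and a passage to the limit.

In this paper we show that (1) is p.s.d. for an equally visible reason: it measures the overlap of two triangles. The idea is to read the Canberra distance as half a base times a height,

$$\frac{|x-y|}{x+y}=\frac12\cdot|x-y|\cdot\frac{2}{x+y}.$$

The proof uses no calculus, no theorem of matrix analysis and no other kernel.

Section 2 fixes the notation and reviews the known proofs. Section 3 recalls why overlaps are p.s.d., and Section 4 treats two similarities that come from rectangles. The main theorem is proved in Section 5, using only Lemma 1 of Section 3. Section 6 deals with vectors.

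## 2 Kernels, similarities and known proofs

A real symmetric function $k$ is *p.s.d.* on a set if

$$\sum_{i,j=1}^N c_ic_j\,k(x_i,x_j)\ge 0$$

for every $N$, all points $x_1,\dots,x_N$ of the set (repetitions allowed) and all real $c_1,\dots,c_N$. We consider the similarities $1-d$ for the following distances:

$$d_{TrE}(x,y)=\min\{1,|x-y|\},\qquad x,y\in\mathbb R, \tag{2}$$

$$d_{Can}(x,y)=\frac{|x-y|}{x+y},\qquad x,y>0, \tag{3}$$

$$d_{Max}(x,y)=\frac{|x-y|}{\max(x,y)},\qquad x,y>0. \tag{4}$$

Two earlier routes to the main theorem serve for comparison. Belanche et al. (2007) write $S_{Can}=2/(1+e^{|t|})$ with $t=\log x-\log y$, and express this function as a mixture of the functions $\max\{0,s-|t|\}$. This is the mechanism behind the criterion of Pólya (1949); see Chen et al. (2016) for its use in kernel methods.

The simplest earlier argument that we know starts from

$$S_{Can}(x,y)=2\min(x,y)\cdot\frac1{x+y}. \tag{5}$$

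We regard it as folklore, since its three ingredients are standard (Bhatia (2006)):

(a) $\min(x,y)$ is p.s.d., being the overlap of $[0,x]$ and $[0,y]$;

(b) the Cauchy kernel $1/(x+y)$ is p.s.d., being equal to $\int_0^\infty e^{-tx}e^{-ty}\,dt$;

(c) a product of p.s.d. kernels is p.s.d. (Schur (1911)).

The three can also be merged into one improper double integral. Our proof keeps only the overlap principle already needed for (a), and applies it to a triangle instead of a segment. Neither (b) nor (c) is used.

Overlaps of sets are a familiar source of kernels (Shawe-Taylor and Cristianini (2004)). In related work, Szedmak and Bach (2020) represent data by regions under graphs to study the Tanimoto kernel. That kernel is a quotient of two areas, which they expand in a geometric series. Our contribution is the observation that the quotient (1) is itself the area common to two triangles. We have not found this observation in the literature.

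## 3 Semantics of overlap

Suppose that each observation is drawn as a polygon of unit area. The area shared by two polygons is then a similarity between 0 and 1, and the corresponding distance is the area by which one sticks out of the other. The following standard fact, which holds whatever the areas are, shows that such a similarity is a kernel.

**Lemma 1.** *Let $E_1,\dots,E_N$ be polygons. For each non-empty $I\subseteq\{1,\dots,N\}$, let $w_I$ be the area of the piece formed by the points that lie in $E_i$ exactly when $i\in I$. Then, for all real $c_1,\dots,c_N$,*

$$\sum_{i,j=1}^N c_ic_j\operatorname{area}(E_i\cap E_j)=\sum_I w_I\Big(\sum_{i\in I}c_i\Big)^2\ge0. \tag{6}$$

PROOF. The pieces are disjoint, and $E_i\cap E_j$ is the union of those for which $I$ contains both $i$ and $j$. Hence

$$\operatorname{area}(E_i\cap E_j)=\sum_{I\ni i,j}w_I. \tag{7}$$

Multiply by $c_ic_j$ and sum over $i$ and $j$. ∎

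## 4 Truncated Euclidean and maximum similarities

Two known cases illustrate the method. The first is Theorem 1 of Belanche et al. (2007), and the argument is theirs, with intervals thickened to rectangles. For the second they refer to Shawe-Taylor and Cristianini (2004).

**Theorem 1.** *For every $s>0$ the function $\max\{0,s-|x-y|\}$ is p.s.d. on $\mathbb R$; in particular, so is $1-d_{TrE}$. The function $1-d_{Max}$ is p.s.d. on $(0,\infty)$.*

PROOF. The rectangles $E_x=[x,x+s]\times[0,1]$ satisfy $\operatorname{area}(E_x\cap E_y)=\max\{0,s-|x-y|\}$. The rectangles $E_x=[0,x]\times[0,1/x]$ satisfy $\operatorname{area}(E_x\cap E_y)=\min(x,y)/\max(x,y)=1-d_{Max}(x,y)$. Apply Lemma 1. ∎

## 5 Canberra similarity

For $x>0$, let $T_x$ be the closed triangle with vertices $(0,0)$, $(x,0)$ and $(0,2/x)$. Its area is 1. In coordinates,

$$T_x=\{(u,v):\ v\ge0,\ \ 0\le u\le \ell_x(v)\},\qquad \ell_x(v)=x-\frac{x^2v}{2}.$$

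```
2/x +
    |\
    | \
2/y +. \
    | `-P.
    |    \#`-.
    |     \####`-.
    +------+------`+---
    0      x       y
```

**Fig. 1.** The triangles $T_x$ and $T_y$ for $x<y$. The shaded part is $T_y\setminus T_x$, and its apex $P$ has height $2/(x+y)$.

**Theorem 2.** *For all $x,y>0$ we have $S_{Can}(x,y)=\operatorname{area}(T_x\cap T_y)$. Consequently, the matrix $(S_{Can}(x_i,x_j))$ is p.s.d. for any positive numbers $x_1,\dots,x_N$.*

PROOF. Both sides equal 1 if $x=y$, so by symmetry let $x<y$. Since

$$\ell_y(v)-\ell_x(v)=(y-x)\Big(1-\frac{x+y}{2}\,v\Big),$$

the two hypotenuses cross at height $h=2/(x+y)$, which is less than both $2/x$ and $2/y$. Below this height $T_y$ is the wider triangle, and above it $T_x$ is. Thus $T_y\setminus T_x$ is a triangle with base $y-x$ and height $h$, and

$$\operatorname{area}(T_x\cap T_y)=1-\frac12\,(y-x)\,\frac{2}{x+y}=S_{Can}(x,y).$$

Lemma 1 with $E_i=T_{x_i}$ gives the p.s.d. property. ∎

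This completes the proof of the main theorem.

The triangles themselves are classical. They are cut from the first quadrant by the tangents to the hyperbola $uv=1/2$, and the constancy of their area goes back to Apollonius. Looking near the points of tangency gives strict positivity as well.

**Corollary 1.** *If $x_1,\dots,x_N$ are positive and distinct, the matrix $(S_{Can}(x_i,x_j))$ is positive definite.*

PROOF. For $x,y>0$ we have

$$\ell_y(1/x)=\frac x2-\frac{(x-y)^2}{2x}.$$

Hence the point $(x/2,1/x)$ lies in $T_y$ if and only if $y=x$. The triangles are closed, so a small disc centred at $(x_i/2,1/x_i)$ misses every $T_{x_j}$ with $j\ne i$. It meets $T_{x_i}$ in a set of positive area, so $w_{\{i\}}>0$ for every $i$. By (6), the quadratic form is at least $\sum_i w_{\{i\}}c_i^2$, which is positive unless all the $c_i$ vanish. ∎

Zero and negative data can also be included. For $x<0$ let $T_x$ be the mirror image of $T_{-x}$ in the vertical axis, and let $T_0$ be a unit square below the horizontal axis. Numbers of different signs (counting zero as a sign of its own) then have overlap 0. By Lemma 1, $1-|x-y|/(|x|+|y|)$ is p.s.d. on all of $\mathbb R$, with the convention $0/0=0$.

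## 6 Kernels on real vectors

Belanche et al. (2007, Theorem 4) obtain analogues of the RBF kernel from a theorem on entrywise power series and from closure under products. Formula (7) allows a finite expansion to replace both. The underlying idea is known from the theory of $\ell_1$-metrics, which are preserved by the transform $d\mapsto1-e^{-d}$ (Deza and Laurent (1997)).

**Theorem 3.** *Let $\sigma_1,\dots,\sigma_n>0$, and let each $d_m$ be one of (2), (3), (4). Then*

$$k(\mathbf x,\mathbf y)=\exp\Big(-\sum_{m=1}^n\frac{d_m(x_m,y_m)}{\sigma_m}\Big)$$

*is p.s.d. on the vectors whose $m$-th coordinate lies in the domain of $d_m$ for every $m$.*

PROOF. Fix such vectors $\mathbf x^1,\dots,\mathbf x^N$. For $I\subseteq\{1,\dots,N\}$, put $b_I(i,j)=1$ if $i,j\in I$, and $b_I(i,j)=0$ otherwise. The matrix $b_I$ is p.s.d., because its quadratic form is $(\sum_{i\in I}c_i)^2$.

By Sections 4 and 5, each $1-d_m$ is an overlap of polygons. Apply (7) in coordinate $m$, divide by $\sigma_m$ and sum over $m$. This gives numbers $W_I\ge0$, independent of $i$ and $j$, such that

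$$\sum_{m=1}^n\frac{1-d_m(x^i_m,x^j_m)}{\sigma_m}=\sum_{I\neq\emptyset} W_I\,b_I(i,j).$$

Let $\gamma=\sum_m1/\sigma_m$. Since $b_I(i,j)$ is 0 or 1,

$$k(\mathbf x^i,\mathbf x^j)=e^{-\gamma}\prod_{I\ne\emptyset}\Big(1+(e^{W_I}-1)\,b_I(i,j)\Big).$$

Expand this finite product, using $b_I(i,j)\,b_J(i,j)=b_{I\cap J}(i,j)$ and $1=b_{\{1,\dots,N\}}(i,j)$. The result is a non-negative combination of the matrices $b_I$, and so it is p.s.d. ∎

For completeness we also prove Proposition 1 of the same paper.

**Proposition 1.** *For real $\sigma\ne0$, the function $1-d_{Can}/\sigma$ is p.s.d. on $(0,\infty)$ exactly when $\sigma\ge1$.*

PROOF. If $\sigma\ge1$, the function equals $(1-1/\sigma)+S_{Can}/\sigma$, a sum of two p.s.d. functions.

Conversely, suppose that it is p.s.d. Two distinct points $x,y$ with coefficients $1,-1$ give $2d_{Can}(x,y)/\sigma\ge0$, so $\sigma>0$. Now take $x_i=t^i$ and $c_i=1$ for $i=1,\dots,N$. As $t\to\infty$, $d_{Can}(x_i,x_j)\to1$ for $i\ne j$, and hence $N^2-N(N-1)/\sigma\ge0$. Thus $\sigma\ge1-1/N$ for every $N$, so $\sigma\geq 1$. ∎

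Averaging over coordinates, Proposition 1 and Theorem 1 give the additive kernels

$$1-\frac1n\sum_{m=1}^n\frac{d_{Can}(x_m,y_m)}{\sigma_m}\qquad\text{and}\qquad\frac1n\sum_{m=1}^n\max\Big\{0,\,1-\frac{|x_m-y_m|}{\sigma_m}\Big\}.$$

The first is p.s.d. on positive vectors when all $\sigma_m\ge1$, and the second on real vectors when all $\sigma_m>0$.

## 7 Conclusions

The Canberra similarity of two positive numbers is the area shared by two right triangles of unit area. This identity proves the theorem of Belanche, Vázquez and Vázquez in full, and reduces it to the same elementary level as their result on intervals. The pieces into which the triangles cut one another give the sum of squares. They also yield strict positivity at distinct points and the validity of the exponential kernel on positive vectors.
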